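# A Short Convergence Proof for Three-Operator ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-operator alternating direction method of multipliers (TOP-ADMM) solves consensus problems in which a smooth function on the server is accessed only through its gradient. Kant *et al.* state that, for a suitable step size, its limit points are Karush–Kuhn–Tucker (KKT) points. We prove this theorem from two inequalities, without estimating any objective value. The first is a standard monotonicity estimate, and the second is nonexpansiveness of the server's proximal step. The proof gives convergence of the whole sequence for every step size $\tau<1/(2L)$, where $L$ is the smoothness constant. A cycle of period two shows that this range is optimal. A separate averaging argument removes the saddle-point assumption from the statement about limit points. We also give a short proof of the companion theorem for federated learning.

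## I. Introduction

In federated learning, users train a common model through a server without disclosing their data. If the server has its own data, the objective consists of the users' losses, a regularizer, and a smooth server loss. Kant *et al.* [1] treat this setting with TOP-ADMM, an algorithm introduced in [2] that inserts one gradient step into the server update of consensus ADMM. Their main theoretical result is the convergence of this iteration [1, Theorem 1].

### A. Motivation for a Simpler Proof

The analysis in [1, Appendix B] uses six lemmas, a proposition, and a corollary. It bounds the objective error from both sides and combines the bounds into a Lyapunov inequality. A cross term then requires two further objective estimates. The admissible step sizes are left unspecified.

The cross term appears only because the square $\|x^{(i+1)}-z^{(i)}\|^2$ is expanded, where $x$ and $z$ are the user and server variables. We leave that square intact. The vector $x^{(i+1)}-z^{(i)}$ is exactly the change in the message that the users send to the server, so it directly controls how far the server moves.

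### B. Contributions

- We prove [1, Theorem 1], under the assumptions used there, with two short lemmas (Appendix B). The whole primal-dual sequence converges.
- The proof covers all $\tau<1/(2L)$, and we show that the theorem fails for every $\tau\ge 1/(2L)$.
- As complements, we remove the saddle-point assumption (Appendix C) and prove the federated result [1, Theorem 2] (Appendix D). The main proof uses neither complement.

## II. State of the Art

### A. Related Works on ADMM with a Gradient Step

The argument in [1], modelled on Boyd *et al.* [3], is the only convergence proof of TOP-ADMM in this generality that we know of. Banert, Boţ, and Csetnek [4] analyze a related ADMM using monotonicity and cocoercivity in place of objective values, and we adopt that technique.

The closest estimate is due to Zhang, Wu, and Zhang [6], who refine the majorized ADMM analysis of Li, Sun, and Toh [5]. When one of its two inputs is a KKT point, our Lemma 1 is a special case of [6, Lemma 3.3]; we prove it directly. Adding a squared step length to a Lyapunov function is also an established device [4]–[6]. However, the convergence theorems in [4] and [6] require an extra proximal term that dominates half the curvature bound of the smooth function. TOP-ADMM has no such term. Inequality (9) below takes its place.

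### B. Related Works on Splitting and Fixed Points

After a change of variables, TOP-ADMM is the Condat–Vũ method [7], [8] with the product of the step sizes and the squared operator norm equal to one. The usual step-size condition for that method (see also [9]) then leaves no room for a smooth term.

Appendix C borrows the idea of summing a two-point inequality along an orbit and passing to Cesàro means, as in Kohsaka and Takahashi [10]. For averaged nonexpansive maps, the alternative between having a fixed point and escaping to infinity is classical [11].

### C. Notation and Paper Organization

Let $E$ be a finite-dimensional real inner-product space. The setting of [1] is $E=\mathbb C^n$ with $\langle a,b\rangle=2\Re\{a^{\mathrm H}b\}$. Our gradients and subgradients are then the Wirtinger ones of [1], the constant $L$ is unchanged, and $\frac\rho2\|\cdot\|^2=\rho\|\cdot\|_2^2$.

On $E^M$ we use the inner product $\frac1M\sum_m\langle x_m,x'_m\rangle$, and we identify $z\in E$ with $(z,\dots,z)\in E^M$, which has the same norm. The mean $\bar x=\frac1M\sum_m x_m$ satisfies $\langle x,z\rangle=\langle\bar x,z\rangle$ and $\|\bar x\|\le\|x\|$. For pairs, $\|(z,u)\|^2=\|z\|^2+\|u\|^2$.

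Sections III and IV state the results, and Section V shows that the step-size range is optimal. The convergence proofs follow the conclusions, in the appendices.

## III. The TOP-ADMM Algorithm and Its Convergence

### A. Problem and Iteration

Let $f_1,\dots,f_M,g:E\to(-\infty,+\infty]$ be closed, convex, and proper. Let $h:E\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L>0$. The problem is

$$
\underset{x\in E^M,\ z\in E}{\text{minimize}}\quad \sum_{m=1}^M f_m(x_m)+g(z)+\beta h(z)\qquad\text{subject to}\quad x_m=z\ \ \forall m. \tag{1}
$$

Its KKT points, which are the saddle points of its Lagrangian, are the triples $(x,z,y)$ such that

$$
x_m=z,\quad -y_m\in\partial f_m(z)\quad\forall m,\qquad \sum_m y_m-\beta\nabla h(z)\in\partial g(z). \tag{2}
$$

The penalty $\rho>0$ and the step size $\tau\ge0$ are linked by $\beta=\rho M\tau$, as in [1, proof of Lemma 3]. TOP-ADMM is the iteration

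$$
\begin{aligned}
x_m^{(i+1)}&=\arg\min_{x_m}\ f_m(x_m)+\frac\rho2\Big\|x_m-z^{(i)}+\frac{y_m^{(i)}}\rho\Big\|^2,\\
z^{(i+1)}&=\arg\min_z\ g(z)+\frac\rho2\sum_m\Big\|x_m^{(i+1)}-z-\tau\nabla h(z^{(i)})+\frac{y_m^{(i)}}\rho\Big\|^2,\\
y_m^{(i+1)}&=y_m^{(i)}+\rho\big(x_m^{(i+1)}-z^{(i+1)}\big).
\end{aligned}\tag{3}
$$

Each subproblem is a proximal step, so it has exactly one solution.

### B. Convergence Theorem

**Theorem 1 (TOP-ADMM).** *Let $0\le\tau<1/(2L)$, and run (3) from an arbitrary initial point.*

*(a) If (1) has a KKT point, then $(x^{(i)},z^{(i)},y^{(i)})$ converges to a KKT point.*

*(b) With no solvability assumption, if this sequence has a limit point, then it converges to a KKT point.*

*Proof:* See Appendix B for (a) and Appendix C for (b). ∎

Part (a) gives [1, Theorem 1] under its standing saddle-point hypothesis [1, Assumption 1]. Part (b) shows that the assertion about limit points also holds without that hypothesis. For a prescribed $\beta$, the step-size condition reads $\rho>2\beta L/M$, so it can always be met.

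**Remark 1.** The objective values converge as well, as asserted in [1, Proposition 1]. If $z^\star$ is the limit of $z^{(i)}$, the subgradients in (7) below stay bounded, so $\limsup_i f_m(x_m^{(i)})\le f_m(z^\star)$. Lower semicontinuity gives the matching lower bound. The same argument applies to $g$, and $h$ is continuous.

## IV. The Federated Variant

FedTOP-ADMM [1] adds local iterations, partial participation, proximal terms, and a dual relaxation factor $\gamma$. As in [1], we rename $(x_m,z,y_m)$ as $(w_m,w,\lambda_m)$. We absorb the users' weights into $f_m$ and into the fixed matrices $Q_m$.

A hat denotes a term of the corresponding sequence whose index differs from $i$ by at most a fixed constant. The index may vary between occurrences. The server update satisfies

$$
0\in\partial g(w^{(i+1)})+\hat b\,\nabla h(\hat w)+\sum_m\big[\rho_m(w^{(i+1)}-\hat w_m)-\hat\lambda_m\big]+\zeta^{(i)}w^{(i+1)}-\hat\zeta\,\hat w. \tag{4}
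$$

Inactive users keep their variables, and each active user satisfies

$$
\begin{aligned}
0&\in\partial f_m(\hat w_m)+\lambda_m^{(i)}+\rho_m(w_m^{(i+1)}-\hat w)+Q_m(w_m^{(i+1)}-w_m^{(i)}),\\
\lambda_m^{(i+1)}&=\lambda_m^{(i)}+\gamma\rho_m(w_m^{(i+1)}-\hat w).
\end{aligned}\tag{5}
$$

These relations cover the exact and linearized user updates of [1], with any fixed number of local iterations, provided the server refreshes its gradient at bounded intervals. The gradient weight is $b^{(i)}=\tau^{(i)}\sum_m\rho_m$ in the minimization form of the method. It is $b^{(i)}=\tau^{(i)}$ in [1, Algorithm 1], where we read the printed aggregation factor $1/\nu^{(i)}$ as $\nu^{(i)}=(\sum_m\rho_m+\zeta^{(i)})^{-1}$.

**Theorem 2 (FedTOP-ADMM).** *Suppose that (4) and (5) hold, that $\zeta^{(i)}\ge0$ is nonincreasing, and that $b^{(i)}\to\beta$. Suppose that each user is active in every window of some fixed length, and that*

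$$
w^{(i+1)}-w^{(i)}\to0,\qquad w_m^{(i)}-w^{(i)}\to0\quad\forall m.
$$

*Then every limit point of $(\{w_m^{(i)}\},w^{(i)},\{\lambda_m^{(i)}\})$ is a KKT point of (1).*

*Proof:* See Appendix D. ∎

The vanishing residuals are also hypotheses of [1, Theorem 2]. The condition $b^{(i)}\to\beta$ is implicit in its proof, where the limiting gradient weight is identified with $\beta$.

## V. Optimality of the Step-Size Range

**Proposition 1.** *For all $M$, $\rho$, $L$, and $\tau\ge1/(2L)$, there is an instance of (1) with a KKT point, and an initial point, for which (3) has limit points and none of them is a KKT point.*

*Proof:* Let each $f_m$ be the indicator function of $\{0\}$, let $g=0$, and let $h(z)=\|z\|^2/(4\tau)$. The gradient of $h$ has Lipschitz constant $1/(2\tau)\le L$, and the origin is a KKT point. Start from $z^{(0)}=a\ne0$ and $y_m^{(0)}=-\rho a/2$. Substitution in (3) gives, for $i\ge1$,

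$$
x_m^{(i)}=0,\qquad z^{(i)}=(-1)^ia,\qquad y_m^{(i)}=-(-1)^i\rho a/2.
$$

Both limit points violate $x_m=z$. ∎

**Remark 2.** Lemmas 4 and 5 of [1] claim a Lyapunov decrease for every $\tau\ge0$, which this example rules out. In the notation of [1], the last substitution in the proof of Lemma 4 actually produces the bracket

$$
\|\Delta r_m^{(i+1)}\|_2^2+(1-2\tau L)\|\Delta z^{(i+1)}\|_2^2-\tau L\|\Delta z^{(i)}\|_2^2 .
$$

With this correction, the summation argument of [1] works for $\tau<1/(3L)$.

## VI. Conclusions

Convergence of TOP-ADMM follows from one monotonicity estimate and the nonexpansiveness of the server update. These two facts already give the largest step-size range that is valid for all convex instances. The federated theorem remains conditional on vanishing residuals, as it is in [1].

## Appendix A: Standard Facts

We use the following textbook facts [12]. Let $f$ be closed, convex, and proper.

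1. The subdifferential $\partial f$ has a closed graph and is monotone: $\langle s-s',a-a'\rangle\ge0$ for $s\in\partial f(a)$ and $s'\in\partial f(a')$.
2. The point $a=\operatorname{prox}_f(v)$ is the unique solution of $v-a\in\partial f(a)$. The map $\operatorname{prox}_f$ is nonexpansive, that is, $1$-Lipschitz.
3. The gradient of $h$ is cocoercive: $\langle\nabla h(a)-\nabla h(a'),a-a'\rangle\ge\frac1L\|\nabla h(a)-\nabla h(a')\|^2$.

Fact 3 has a familiar derivation from the descent lemma. The function $\varphi=h-\langle\nabla h(a'),\cdot\rangle$ is minimized at $a'$, so $\varphi(a')\le\varphi(a-\frac1L\nabla\varphi(a))\le\varphi(a)-\frac1{2L}\|\nabla\varphi(a)\|^2$. Exchange $a$ and $a'$ and add.

## Appendix B: Proof of Theorem 1(a)

Put $c=\tau L<\frac12$ and $u=y/\rho$. One step of (3) is the continuous map $T:p=(z,u)\mapsto p^+=(z^+,u^+)$ given by

$$
x_m^+=\operatorname{prox}_{f_m/\rho}(z-u_m),\qquad
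z^+=\operatorname{prox}_{g/(\rho M)}\big(\bar x^++\bar u-\tau\nabla h(z)\big),\qquad
u^+=u+x^+-z^+. \tag{6}
$$

By Fact 2, the two proximal steps are equivalent to

$$
\rho(z-u_m-x_m^+)\in\partial f_m(x_m^+),\qquad \rho M\big(\bar u^+-\tau\nabla h(z)\big)\in\partial g(z^+). \tag{7}
$$

Since $Tp=p$ means $x^+=z^+=z$, comparing (7) with (2) shows that $p$ is a fixed point if and only if $(z,z,\rho u)$ is a KKT point.

**Lemma 1.** *Apply (6) to two inputs, and let $\delta$ denote the difference between corresponding quantities. Then*

$$
\|\delta p^+\|^2+\|\delta x^+-\delta z\|^2\le\|\delta p\|^2+\frac c2\|\delta z^+-\delta z\|^2 .
$$

*Proof:* We have $\delta z^++\delta u^+=\delta x^++\delta u$. Expanding the squares and using monotonicity of the $\partial f_m$ in (7) gives

$$
\|\delta z^++\delta u^+\|^2+\|\delta x^+-\delta z\|^2=\|\delta p\|^2-2\langle\delta z-\delta u-\delta x^+,\delta x^+\rangle\le\|\delta p\|^2 .
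$$

The first term equals $\|\delta p^+\|^2+2\langle\delta u^+,\delta z^+\rangle$. Put $e=\delta(\nabla h(z))$. Monotonicity of $\partial g$, Fact 3, and completing the square give, in turn,

$$
\langle\delta u^+,\delta z^+\rangle\ge\tau\langle e,\delta z^+\rangle\ge\frac\tau L\|e\|^2+\tau\langle e,\delta z^+-\delta z\rangle\ge-\frac c4\|\delta z^+-\delta z\|^2 .\qquad∎
$$

Write $r_i=\|x^{(i+1)}-z^{(i)}\|$ and $d_i=\|z^{(i+1)}-z^{(i)}\|$. By Lemma 1, every fixed point $q$ of $T$ satisfies

$$
\|p^{(i+1)}-q\|^2+r_i^2\le\|p^{(i)}-q\|^2+\frac c2d_i^2\qquad\forall i\ge0. \tag{8}
$$

Theorem 1(a) therefore follows from the next lemma.

**Lemma 2.** *If some point $q$ satisfies (8), then $(x^{(i)},z^{(i)},y^{(i)})$ converges to a KKT point.*

*Proof:* For $i\ge1$, the dual update shows that consecutive messages to the server differ by

$$
(x^{(i+1)}+u^{(i)})-(x^{(i)}+u^{(i-1)})=x^{(i+1)}-z^{(i)}.
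$$

The server's proximal map is nonexpansive and $\tau\nabla h$ is $\frac12$-Lipschitz. Hence

$$
d_i\le r_i+\tfrac12d_{i-1},\qquad\text{and so}\qquad d_i^2\le2r_i^2+\tfrac12d_{i-1}^2. \tag{9}
$$

Set $V_i=\|p^{(i)}-q\|^2+\frac c2d_{i-1}^2$. By (8) and (9),

$$
V_{i+1}\le\|p^{(i)}-q\|^2-r_i^2+c\,d_i^2\le V_i-(1-2c)\,r_i^2 .
$$

Thus $(p^{(i)})$ is bounded and $r_i\to0$. The sequence $(d_i)$ is then bounded, and (9) gives $\limsup d_i\le\frac12\limsup d_i$, so $d_i\to0$. Also $\|u^{(i+1)}-u^{(i)}\|\le r_i+d_i\to0$. Therefore $Tp^{(i)}-p^{(i)}\to0$.

Let $p^\star=(z^\star,u^\star)$ be a limit point of $(p^{(i)})$. It is a fixed point by continuity, so we may take $q=p^\star$ above. Then $V_i$ is nonincreasing and tends to zero along a subsequence. Hence $p^{(i)}\to p^\star$, and $r_i\to0$ gives $x^{(i)}\to z^\star$. ∎

## Appendix C: Proof of Theorem 1(b)

Suppose that $p^{(N)}$ is bounded for $N$ in an infinite set $\mathcal N$ of positive integers. By Lemma 2, it suffices to find a point $q$ satisfying (8). We obtain it from the means $q_N=\frac1N\sum_{j=0}^{N-1}p^{(j)}$.

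Put $R_j=x^{(j+1)}-z^{(j)}$, $D_j=z^{(j+1)}-z^{(j)}$, and $\varepsilon_j=r_j^2-\frac c2d_j^2$. Lemma 1, applied to $p^{(i)}$ and $p^{(j)}$, gives

$$
\|p^{(i+1)}-p^{(j+1)}\|^2-\|p^{(i)}-p^{(j)}\|^2+\varepsilon_i+\varepsilon_j\le2\langle R_i,R_j\rangle-c\langle D_i,D_j\rangle .
$$

Fix $i$ and sum over $0\le j<N$, with $N\in\mathcal N$. Three contributions telescope.

- The vectors $R_j$ and $D_j$ are the increments of $z^{(j)}+u^{(j)}$ and $z^{(j)}$, so the sum of the right-hand sides is bounded.
- By (9) and $2c<1$, we have $\varepsilon_j\ge\frac c2(d_j^2-d_{j-1}^2)$ for $j\ge1$, so $\sum_{j<N}\varepsilon_j$ is bounded below.
- Replacing $p^{(j+1)}$ by $p^{(j)}$ in the first term changes the sum by a bounded amount.

The function $q\mapsto\|p^{(i+1)}-q\|^2-\|p^{(i)}-q\|^2$ is affine. Dividing by $N$ therefore gives

$$
\|p^{(i+1)}-q_N\|^2-\|p^{(i)}-q_N\|^2+\varepsilon_i\le C_i/N\qquad(N\in\mathcal N), \tag{10}
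$$

with $C_i$ independent of $N$. Any limit point $q$ of $(q_N)_{N\in\mathcal N}$ thus satisfies (8).

If there were no such limit point, then along a subsequence we would have $\|q_N\|\to\infty$ and $q_N/\|q_N\|\to v$, and hence $\langle q_N,v\rangle\to\infty$. Dividing (10) by $\|q_N\|$ and passing to the limit gives $\langle p^{(i+1)}-p^{(i)},v\rangle\ge0$ for every $i$. So $\langle p^{(i)},v\rangle$ is nondecreasing. It is bounded on $\mathcal N$, and therefore bounded. Its means $\langle q_N,v\rangle$ are then bounded too, a contradiction. ∎

## Appendix D: Proof of Theorem 2

The residual assumptions give $w_m^{(i+1)}-w_m^{(i)}\to0$ and $w_m^{(i+1)}-\hat w\to0$. By (5), also $\lambda_m^{(i+1)}-\lambda_m^{(i)}\to0$.

Suppose that the iterates converge to $(\{w_m^\star\},w^\star,\{\lambda_m^\star\})$ along indices $i_k$. Then $w_m^\star=w^\star$. Since all successive differences vanish, the iterates have the same limit along any indices within a bounded distance of $i_k$.

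Pass to the limit in (4) at $i_k$, and in (5) at the first iteration after $i_k$ at which user $m$ is active. The sequence $\zeta^{(i)}$ converges, $b^{(i)}\to\beta$, and the subdifferentials have closed graphs. Hence

$$
0\in\partial g(w^\star)+\beta\nabla h(w^\star)-\sum_m\lambda_m^\star,\qquad 0\in\partial f_m(w^\star)+\lambda_m^\star\quad\forall m .
$$

These are the conditions (2). ∎
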